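# Lower Bounds for the Runtime of Coevolutionary Algorithms on Classical Impartial Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Benford and Lehre showed that a coevolutionary UMDA finds an optimal strategy for an impartial game with $n$ positions within $n^{O(\bar s+1)}$ evaluations, where $\bar s$ is the switchability of the game. We study how far this guarantee can be improved on classical games. Our lower bounds use the same tabular strategies and win/loss feedback. They hold for every population size and margin, and more generally for every algorithm that treats the moves at each position symmetrically.

The linear dependence of the exponent on switchability is necessary already for one-heap subtraction games. For each fixed even $s\ge4$, some such games have $\bar s\le s$ and require $n^{s/2-1-o(1)}$ evaluations. Silver Dollar with $k$ coins and a fixed number $h$ of empty squares has polynomially many positions, yet requires $e^{\Omega(k)}$ evaluations from all but a fraction $18/h$ of its starting positions. A sum of two games of switchability at most one can require $e^{\Omega(\sqrt n)}$ evaluations.

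We also separate two games for which the known bound is $n^{O(\log n)}$. Turning Turtles requires $\Omega(n^{1/16})$ evaluations, whereas a suitably tuned UMDA solves square Chomp in $(\log n)^{O(1)}$.

## 1 Introduction

A coevolutionary algorithm (CoEA) learns a game by making its own strategies compete and favouring the winners. It can repair a weakness only after some opponent has exposed it. Its cost therefore depends on how hard it is to steer play towards the positions where weaknesses lie.

Benford and Lehre [2] turned this idea into a runtime guarantee for all impartial combinatorial games. They introduced a graph invariant $\bar s$, called switchability, and proved that the Univariate Marginal Distribution Algorithm (UMDA) with suitable parameters needs at most $n^{O(\bar s+1)}$ evaluations on a game with $n$ positions. They deduced polynomial bounds for Subtraction Nim and for Silver Dollar with a fixed number of coins, and quasipolynomial bounds for Turning Turtles and Chomp. They also suggested that the true runtimes on particular games are lower.

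It is easy to defeat self-play with a purpose-built combination lock, in which the winner must guess a long sequence of moves. Such an example leaves open whether games of independent interest are ever hard. They turn out to be so, even when perfect play is trivial to describe.

Suppose that two players take turns removing either $a$ or $a+1$ items from a heap. For a suitable heap of about $a^2$ items, the second player wins by always removing $a+1$. A random strategy for the second player almost always beats a random opponent, but almost always loses to the opponent who removes $a$ every time. Self-play thus reports a long run of victories for strategies that are not optimal. We show that this run lasts for $e^{\Omega(a)}$ games.

Our lower bounds apply to all *unbiased* algorithms, meaning those whose behaviour does not depend on how the moves at each position are labelled.

**Theorem 1.1** (Section 6, informal version). *Let $\mathcal A$ be UMDA with any population size and margin, or any other unbiased algorithm. Each of the following holds with probability $1-o(1)$.*

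1. *For every even $s\ge4$, fixed or growing as $n^{o(1)}$, there are one-heap subtraction games with $\bar s\le s$ on which $\mathcal A$ needs $n^{(1/2-o(1))(s-2)}$ evaluations.*
2. *In Silver Dollar with $k$ coins and a fixed number $h$ of empty squares, $\mathcal A$ needs $e^{\Omega(k)}$ evaluations from all but a fraction $18/h$ of the starting positions. Here $n=O(k^h)$. Hard starting positions exist already for $h=2$.*
3. *There are games of switchability $1$ and $0$ on whose sum $\mathcal A$ needs $e^{\Omega(\sqrt n)}$ evaluations.*
4. *On Turning Turtles, $\mathcal A$ needs $\Omega(n^{1/16})$ evaluations.*

The first statement shows that the exponent in the general bound of [2] is optimal up to a constant factor, even for subtraction games. The second shows that the bound $n^{O(k)}$ for Silver Dollar cannot be replaced by $n^{o(k/\log k)}$ uniformly over strips and starting positions. For Chomp, by contrast, a very large improvement is possible.

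**Theorem 1.2** (Proposition 6.6, informal version). *With suitable parameters and with high probability, UMDA on square Chomp reaches a population consisting almost entirely of optimal strategies within $(\log n)^{O(1)}$ evaluations. Every unbiased algorithm needs $\Omega(\log^2n)$ evaluations.*

This confirms a possibility raised in [2, Section 7], that coevolution could exploit the small optimal strategy of square Chomp. In the time allowed, the algorithm visits only a vanishing fraction of the positions.

These results have limits. The lower bounds concern the model of [2], in which a strategy is a table of moves and an evaluation reveals only the winner. The Silver Dollar bound needs a growing number of coins, and it does not cover the start with all coins at the right end. We also do not decide whether UMDA can solve Turning Turtles in polynomial time.

Sections 2 and 3 describe the games and algorithms. Section 4 introduces the property behind our superpolynomial bounds. Section 5 proves a general lower bound and a localised upper bound, and Section 6 applies them to individual games.

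### 1.1 Related work

**Runtime analysis of coevolutionary algorithms.** The closest work is [2], which gives upper bounds only. Its sequel [4] proves an $O(n^2\log^3n)$ bound for a stabilised UMDA on the game Reciprocal LeadingOnes. Negative results for particular CoEAs include an error threshold on Bilinear [11] and a lower bound for algorithms that retain a single individual [3]. Lehre and Lin [12] study the black-box complexity of adversarial optimisation. We know of no published superpolynomial lower bound on a classical impartial game that holds for all parameter settings of UMDA.

**Black-box lower bounds.** Our definition of unbiasedness adapts that of Lehre and Witt [13], with no restriction on arity or memory. Theorem 5.1 adapts the needle and decision-tree arguments of black-box complexity [8]. The exponential cost of undirected exploration is also familiar in reinforcement learning [16]. Our contribution is to locate these obstructions in classical games and to quantify them.

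**Failure of self-play.** The tendency of all contests to give the same result has been studied experimentally as loss of gradient [15] and disengagement [7]. Zhou and Riis [17] report difficulties of AlphaZero-style training on impartial games.

**Combinatorial game theory.** We use standard Sprague–Grundy theory and the known solution of Turning Turtles [5]. Our description of Silver Dollar is the folklore one as a staircase game. The analysis of Chomp uses a quantitative form of Gale's strategy-stealing argument [9]. Strategy stealing does not in general yield winning moves efficiently [6], and we use it only to show that bad openings lose often enough to be abandoned.

### 1.2 Notation

For a rooted acyclic directed graph $G=(V,F,v_0)$, let $F(v)$ be the set of out-neighbours of $v$. Put $n=|V|$, $\Delta=\max_v|F(v)|$ and $\mathrm{Int}(G)=\{v:F(v)\ne\emptyset\}$. Only vertices reachable from $v_0$ are included in $V$. A set $U\subseteq V$ is *closed* if $F(u)\subseteq U$ for every $u\in U$. Logarithms are natural, and $\oplus$ denotes bitwise exclusive or.

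## 2 Impartial combinatorial games

We follow the conventions of [2]. Starting at $v_0$, two players alternately move along edges of $G$, and a player who cannot move loses. A position is *winning* if the player about to move can force a win, and *losing* otherwise. If the natural starting position is losing, we prepend a root with a single move to it. Thus $v_0$ is always winning.

A strategy is an element of $\mathcal X_G=\prod_{v\in\mathrm{Int}(G)}F(v)$. We write $f_G(x,y)=1$ if $x$, moving first, beats $y$, and $f_G(x,y)=-1$ otherwise. The set $\mathrm{Opt}(G)$ consists of those $x$ with $f_G(x,y)=1$ for every $y$.

A *blunder* is a move to a winning position.

**Lemma 2.1.** *If some sequence of opposing moves leads $x$, playing first, to make a blunder, then $x\notin\mathrm{Opt}(G)$.*

*Proof.* Let the opponent make those moves and play perfectly after the blunder. The opponent wins. No position occurs twice, so all of the opponent's moves agree with a single $y\in\mathcal X_G$. ∎

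The opposing moves in this lemma may be chosen with full knowledge of $x$.

We also recall switchability. A set $A$ of edges is a *$v$-switcher* if $v$ lies on every maximal path from $v_0$ that takes an edge of $A$ whenever one is available. The *depth* of $A$ is the largest number of its edges on any directed path. The switchability $s(v)$ is the least depth of a $v$-switcher, and $\bar s=\max_vs(v)$. By [2, Proposition 4.4], $s(v)$ is at most the distance from $v_0$ to $v$.

## 3 UMDA and unbiased algorithms

UMDA has a population size $\mu\in\mathbb N$ and a margin $\gamma\in[0,1/\Delta)$. It stores a distribution $p_t(u,\cdot)$ on $F(u)$ for each $u\in\mathrm{Int}(G)$, initially uniform. Generation $t=0,1,\dots$ has three steps.

1. Sample $\mu$ independent pairs of independent strategies from the product distribution $p_t$, and evaluate $f_G$ on each pair. The winners form the population $P_{t+1}$.
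2. Let $q_{t+1}(u,v)$ be the fraction of $P_{t+1}$ that moves from $u$ to $v$.
3. Set $p_{t+1}(u,\cdot)=\pi_\gamma(q_{t+1}(u,\cdot))$.

The map $\pi_\gamma$, adapted in [2] from [1], is given by
$$\pi_\gamma(q)(v)=\gamma+\Big(1-\frac{\beta^-}{\beta^+}\Big)\max\{q(v)-\gamma,0\},\qquad \beta^\pm=\sum_{v'}\max\{\pm(q(v')-\gamma),0\}.$$
It returns a distribution whose entries are all at least $\gamma$. By [2, Lemma 3.1],
$$\Big(1-\frac{\beta^-}{1-\gamma\Delta}\Big)q(v)\le\pi_\gamma(q)(v)\le\max\{\gamma,q(v)\}.\tag{1}$$

More generally, an *algorithm* is a rule that assigns a distribution for the next query $(x,y)\in\mathcal X_G^2$ to every history of queries and $\pm1$ answers. A *relabelling* $\sigma$ consists of a permutation $\sigma_u$ of $F(u)$ for each $u\in\mathrm{Int}(G)$. It acts on strategies by $(\sigma x)(u)=\sigma_u(x(u))$. It acts on a history by relabelling every strategy and keeping the answers.

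**Definition 3.1.** An algorithm is *unbiased* if, for every history $\mathcal H$ and relabelling $\sigma$, the distribution of the next query after $\sigma\mathcal H$ is the image under $\sigma$ of its distribution after $\mathcal H$.

UMDA is unbiased for all $\mu$ and $\gamma$, because $p_0$ is uniform and each step commutes with relabelling. So are CoEAs built from uniform initialisation, uniform resampling of moves, crossover, and selection or archiving based on outcomes.

Let $T$ be the index of the first query that contains an optimal strategy. The runtime of UMDA as defined in [2] is
$$T^{\mathrm{pop}}=\mu\cdot\min\{t:P_t\cap\mathrm{Opt}(G)\ne\emptyset\}.$$
Since $T\le T^{\mathrm{pop}}$, lower bounds on $T$ apply to both. Our benchmark is the following result.

**Theorem 3.2** ([2, Corollary 5.5]). *For some absolute constant $C$ and every $K>0$, UMDA with $\gamma=1/(20\Delta n)$ and $\mu=C(K+\bar s+1)(20\Delta n)^{1+2\bar s}\log n$ satisfies*
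$$\mathbb P\big[T^{\mathrm{pop}}\ge C^2(K+\bar s+1)(20\Delta n)^{2+3\bar s}\log^2n\big]\le n^{-K}.$$

The rest of this section is needed only for our upper bounds. For two strategies drawn from $p_t$, let $r_t(u)$ be the probability that their play visits $u$. Let $w_t(u)$ be the probability that the player about to move wins if play is started at $u$. Then
$$w_t(u)=\sum_{v\in F(u)}p_t(u,v)(1-w_t(v)).\tag{2}$$
By [2, Lemma 4.5], $r_t(u)\ge\gamma^{s(u)}$. By [2, Lemma 3.2], conditional on $p_t$ the variable $\mu q_{t+1}(u,v)$ is binomial, with $\mu$ trials and success probability
$$p_t(u,v)\big[1+r_t(u)(1-w_t(v)-w_t(u))\big].\tag{3}$$

Put $\eta=7\gamma\Delta$. We call generation $t$ *accurate at $u$* if every $v\in F(u)$ satisfies
$$p_{t+1}(u,v)\ge p_t(u,v)\big[1+r_t(u)(1-w_t(v)-w_t(u)-\eta)\big].\tag{4}$$

**Lemma 3.3.** *Suppose $0<\gamma\le1/(3\Delta)$ and $s(u)\le s$. Then each generation is accurate at $u$ with probability at least $1-\Delta\exp(-2\mu\gamma^{2s+4})$.*

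*Proof.* Condition on $p_t$. Write $r=r_t(u)$ and
$$c_v=1+r(1-w_t(v)-w_t(u)-\gamma),$$
so that $1-2r\le c_v\le2$. We have $\gamma rp_t(u,v)\ge\gamma^{s+2}$. Hence (3) and Hoeffding's inequality show that, with the stated probability, $q_{t+1}(u,v)\ge c_vp_t(u,v)$ for all $v\in F(u)$.

On this event $\gamma-q_{t+1}(u,v)\le2r\gamma$ for every $v$. This follows from $p_t(u,v)\ge\gamma$ when $r\le1/2$, and is trivial otherwise. Therefore $\beta^-/(1-\gamma\Delta)\le3r\gamma\Delta\le1$, and (1) gives
$$p_{t+1}(u,v)\ge(1-3r\gamma\Delta)c_vp_t(u,v)\ge(c_v-6r\gamma\Delta)p_t(u,v).$$
This implies (4). ∎

## 4 Disengagement

The example in the introduction has two features: random moves give a predictable outcome, and random strategies are rarely optimal. We formalise these in a way that also allows the outcome to depend on the choices at a designated set of positions.

For $U\subseteq\mathrm{Int}(G)$, a *$U$-scramble* is a relabelling $\sigma$ chosen uniformly among those for which $\sigma_u$ is the identity at every $u\in U$.

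**Definition 4.1.** A game $G$ is *$(\varepsilon,\rho)$-disengaged* if there are a set $U\subseteq\mathrm{Int}(G)$ and a function $f_0:\mathcal X_G^2\to\{-1,1\}$, depending only on the entries of its arguments in $U$, such that for all $x,y\in\mathcal X_G$ a $U$-scramble $\sigma$ satisfies the following.

- **A1.** $\mathbb P[f_G(\sigma x,\sigma y)\ne f_0(x,y)]\le\varepsilon$.
- **A2.** $\mathbb P[\sigma x\in\mathrm{Opt}(G)]\le\rho$.

The next lemma reduces both conditions to questions about random play, however strongly $x$ and $y$ are related.

**Lemma 4.2.** *Fix $x,y\in\mathcal X_G$ and let $\sigma$ be a $U$-scramble. The entries $(\sigma x)(u)$ with $u\notin U$ are independent and uniform. In the play of $\sigma x$ against $\sigma y$, each move from a position outside $U$ is uniform conditional on all earlier moves.*

*Proof.* The permutations $\sigma_u$ with $u\notin U$ are independent and uniform, which gives the first statement. When play arrives at $u$, acyclicity ensures that $\sigma_u$ has not yet been used. The next move is $\sigma_u(x(u))$ or $\sigma_u(y(u))$, depending on whose turn it is, and either is uniform. ∎

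In particular, when $U=\emptyset$, condition A1 says that a fixed player wins uniformly random play with probability at least $1-\varepsilon$. Condition A2 then says that at most a fraction $\rho$ of all strategies is optimal.

## 5 Main results

The idea of the lower bound is to run the algorithm on $f_0$ in place of $f_G$. Its population may then drift or converge in complicated ways. However, its law remains invariant under scrambling, and that is all the proof uses.

**Theorem 5.1.** *For every unbiased algorithm and every $t\ge0$, the following hold.*

- **B1.** *If $G$ is $(\varepsilon,\rho)$-disengaged, then $\mathbb P[T\le t]\le t(\varepsilon+2\rho)$.*
- **B2.** *If $|\mathrm{Opt}(G)|\le\rho|\mathcal X_G|$, then $\mathbb P[T\le t]\le2^{t+1}\rho$.*

*Proof.* For B1, take $U$ and $f_0$ from Definition 4.1. Let $(x_i,y_i)$ be the $i$th query when the answers are supplied by $f_0$. Any relabelling that is the identity on $U$ preserves $f_0$. By unbiasedness and induction on $i$, it therefore preserves the law of the first $i$ queries. Thus $(x_i,y_i)$ has the same law as $(\sigma x_i,\sigma y_i)$ for an independent $U$-scramble $\sigma$.

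Call a query *exceptional* if $f_0$ and $f_G$ disagree on it, or if it contains an optimal strategy. By A1 and A2, each $(x_i,y_i)$ is exceptional with probability at most $\varepsilon+2\rho$. Now run the algorithm on $f_G$ with the same randomness. The two runs make the same queries up to and including the first exceptional one. Hence $T\le t$ requires one of the first $t$ queries on $f_0$ to be exceptional, and a union bound proves B1.

For B2, fix $\alpha\in\{-1,1\}^{i-1}$ and supply its entries as the first $i-1$ answers. By unbiasedness, each strategy in the resulting $i$th query is uniform on $\mathcal X_G$. The true run coincides with one of these $2^{i-1}$ runs when all use the same randomness. Its $i$th query therefore contains an optimal strategy with probability at most $2^i\rho$. Summing over $i\le t$ proves B2. ∎

Our upper bounds use the backward induction of [2, Theorem 5.2] in a localised form. The permitted margin now depends on the length of play, where in [2] it depends on the number of positions. For a winning position $u$, let $e_t(u)$ be the total probability that $p_t(u,\cdot)$ gives to blunders.

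**Theorem 5.2.** *Let $U$ be a closed set in which every directed path has at most $\ell$ edges, where $\ell\ge1$, and every position has switchability at most $s$. Let*
$$0<\gamma\le\frac1{140\Delta\ell},\qquad\tau=\lceil\gamma^{-s-1}\log(1/\gamma)\rceil.$$
*Suppose all generations before $t^*$ are accurate throughout $U$. Then, whenever $\ell\tau\le t\le t^*$, every winning $u\in U$ has $e_t(u)\le5\eta$, and every losing $u\in U$ has $w_t(u)\le5\eta\ell$.*

*Proof.* The *height* of a position is the length of a longest path from it. We show by induction on $i$ that each winning $u\in U$ of height $i$ has $e_t(u)\le5\eta$ for $i\tau\le t\le t^*$.

Let $(i-1)\tau\le t<t^*$ and $v\in F(u)$. Play from $v$ is won by the player who can force a win, unless a blunder is made at a winning position. By induction such a blunder has probability at most $5\eta\ell\le1/4$. So $1-w_t(v)$ is at least $3/4$ if $v$ is losing, and at most $1/4$ if $v$ is winning.

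By (2), the $p_t$-weighted average of $1-w_t(v)$ over the losing options $v$ exceeds $w_t(u)$ by at least $e_t(u)/2$. Summing (4) over these options gives
$$1-e_{t+1}(u)\ge(1-e_t(u))\big[1+r_t(u)(e_t(u)/2-\eta)\big].$$
If $e_t(u)\le4\eta$, then $e_{t+1}(u)\le5\eta$. If $e_t(u)\ge4\eta$, then $1-e_t(u)$ grows by a factor of at least $1+\gamma^s\eta$. Hence the bound $e_t(u)\le5\eta$ persists once it is reached. It is reached within $\tau$ generations, because $1-e_t(u)\ge\gamma$ and
$$\gamma(1+\gamma^s\eta)^\tau\ge\gamma\exp(\tau\gamma^s\eta/2)>1.$$
This completes the induction. The statement about losing positions follows from the same bound on the probability of a blunder during play. ∎

## 6 Applications

Every lower bound on $T$ in this section holds for every unbiased algorithm. We take $U=\emptyset$ in Definition 4.1, except in Section 6.3.

### 6.1 Subtraction Nim

In $\mathrm{SubtractionNim}_N^{a,b}$, the heap initially holds $N$ items, and a move removes at least $a$ and at most $b$ of them. The case $a=1$ has $\bar s\le1$ and is solved in polynomial time [2, Proposition 6.1]. For larger $a$, the exponent is governed by the ratio $a/(b-a)$.

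**Proposition 6.1.** *Let $d=b-a\ge1$ and suppose that $R=\lfloor a/(2d)\rfloor\ge1$. Every heap size gives $\bar s\le\lceil a/d\rceil+2$. Each of the following two heap sizes gives a game with $\Delta=d+1$ and $n\le(2R+2)^2\Delta$.*

- **C1.** *If $N=(2R+1)a+\lfloor3Rd/4\rfloor$, then $\mathbb P[T\le t]\le3te^{-R/16}$.*
- **C2.** *If $\Delta\ge100$ and $N=(2R+1)a+\lceil2R\sqrt{\Delta\log\Delta}\rceil$, then*
$$\mathbb P[T\le t]\le2t\Big(\frac{9\log\Delta}{\Delta}\Big)^R.$$

*Proof.* **Switchability.** Put $J=\lceil a/d\rceil$. Since $jb\ge(j+1)a$ for $j\ge J$, every integer at least $Ja$ is a sum of legal move sizes. Fix a reachable heap $v$. Let $Z$ be the set of positions $u$ with $v<u<v+Ja+b$ from which $v$ is reachable. For each $u\in Z$, put into $A$ the first edge of some path from $u$ to $v$.

Every play meets $Z\cup\{v\}$. Indeed, either $N<v+Ja+b$, or the play passes through the interval $[v+Ja,v+Ja+b)$. From there the edges of $A$ lead to $v$, so $A$ is a $v$-switcher. Since $b\le2a$, a path has at most $J+2$ vertices in $Z$. Thus $s(v)\le J+2$.

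**The winning condition.** Write $N=(2R+1)a+\theta$. In both cases $0\le\theta<Rd$. Say that a move removing $a+i$ items has *excess* $i$. As $2Rd\le a$, every excess in $\{0,\dots,d\}$ is available at each of the first $2R$ moves.

If these moves have total excess $E$, they leave $a+\theta-E$ items. The game is then over if $E>\theta$, and otherwise lasts exactly one more move. So the player moving second from $N$ wins precisely when $E>\theta$, and can ensure this by always removing $b$ items. After the root is prepended, this is the role played by $x$ in $f_G(x,y)$. At most $jd+1$ heaps can occur after $j$ moves, which gives the bound on $n$.

**C1.** In random play, $E$ is a sum of $2R$ independent uniform elements of $\{0,\dots,d\}$. Hoeffding's inequality gives $\mathbb P[E\le\theta]\le e^{-R/16}$.

Now let a uniform strategy face the opponent who always removes $a$ items. Only $R$ of the summands remain, and $\mathbb P[E>\theta]\le e^{-R/8}$. The game is therefore $(e^{-R/16},e^{-R/8})$-disengaged, and B1 applies.

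**C2.** There are $\binom{\theta+2R}{2R}$ vectors of $2R$ nonnegative integers with sum at most $\theta$. For $\Delta\ge100$, random play therefore satisfies
$$\mathbb P[E\le\theta]\le\Big(\frac{e(\theta+2R)}{2R\Delta}\Big)^{2R}\le\Big(\frac{e(\sqrt{\Delta\log\Delta}+3/2)}{\Delta}\Big)^{2R}\le\Big(\frac{9\log\Delta}{\Delta}\Big)^R.\tag{5}$$

To refute a uniform strategy $x$ at this much smaller threshold, we let the opponent look one move ahead. In each of the $R$ rounds, let $Z_i$ be the excess of the reply that $x$ would make to a move of excess $i$. The opponent chooses $i$ to minimise $i+Z_i$. The round then contributes
$$Y=\min_{0\le i\le d}(i+Z_i)$$
to $E$.

A round beginning at heap $u$ inspects $x$ only on $[u-b,u-a]$. Later rounds inspect only heaps of size at most $u-3a<u-b$. All inspected entries are thus independent and uniform, and the contributions $Y_1,\dots,Y_R$ are independent copies of $Y$.

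We have $Y\le d$, and for integers $0\le y\le d$,
$$\mathbb P[Y\ge y]=\prod_{i=0}^{y-1}\Big(1-\frac{y-i}{\Delta}\Big)\le e^{-y^2/(2\Delta)}.$$
So $Y^2/(2\Delta)$ is stochastically dominated by an exponential variable of mean $1$, and $\mathbb E\,e^{Y^2/(4\Delta)}\le2$.

If $x$ is optimal, then $\sum_jY_j>\theta$. By Cauchy–Schwarz, this implies $\sum_jY_j^2>\theta^2/R$. Markov's inequality now gives
$$\mathbb P[x\in\mathrm{Opt}(G)]\le2^Re^{-\theta^2/(4R\Delta)}\le(2/\Delta)^R.\tag{6}$$
The result follows from (5), (6) and B1. ∎

For $b=a+1$, C1 gives the bound $e^{\Omega(a)}=e^{\Omega(\sqrt n)}$ from the introduction. From C2 we obtain the tightness of the general exponent.

**Corollary 6.2.** *Let $d\to\infty$, and let $s\ge4$ be even with $s=d^{o(1)}$. Take $a=(s-2)d$, $b=(s-1)d$ and the heap size in C2. Then $\bar s\le s$, and with probability $1-o(1)$,*
$$T\ge n^{(1/2-o(1))(s-2)}.$$
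*The runtime of the best-tuned UMDA on these games is $n^{\Theta(s)}$.*

*Proof.* Here $R=(s-2)/2$ and $n=\Delta^{1+o(1)}$. For $t=(\Delta/\log^2\Delta)^R$, the bound in C2 is $2(9/\log\Delta)^R=o(1)$. The upper bound is Theorem 3.2. ∎

### 6.2 Silver Dollar

There are $k$ coins on distinct squares of a strip of length $k+h$. A move slides one coin leftwards across one or more empty squares. We allow any starting arrangement. Every reachable arrangement can be produced by moving each coin at most once, working from left to right, so Theorem 3.2 gives the bound $n^{O(k)}$.

For each empty square, record the number of coins to its right. This identifies arrangements with lists
$$0\le a_1\le\dots\le a_h\le k.$$
A move chooses a positive value and lowers one or more of the entries with that value by $1$. In particular, $\Delta\le h$. Call an arrangement *spread* if
$$a_{h-1}\ge7k/8\qquad\text{and}\qquad a_{i+1}-a_i\ge k/h^3\quad\text{for }1\le i<h.$$

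**Proposition 6.3.** *Let $h\ge2$ and $k\ge\max\{30,h^3\}$. At most a fraction $18/h$ of all arrangements fail to be spread. From every spread starting arrangement,*
$$\mathbb P[T\le t]\le3ht\,e^{-k/(4h^6)}.$$

*Proof.* **Counting.** For a uniform arrangement, the gaps $a_1,a_2-a_1,\dots,k-a_h$ form a uniform composition of $k$ into $h+1$ nonnegative parts. A given gap takes any given value with probability at most
$$\binom{k+h-1}{h-1}\Big/\binom{k+h}{h}\le\frac hk.$$
Some internal gap is therefore below $k/h^3$ with probability at most $h\lceil k/h^3\rceil h/k\le2/h$. Also $\mathbb E[k-a_{h-1}]=2k/(h+1)$, so $a_{h-1}<7k/8$ with probability at most $16/h$.

**Random play.** A position has a *collision* if two of its positive entries are equal. In a play without collisions, every move lowers $\sum_ia_i$ by exactly one, so the start determines the winner.

The first collision must involve two consecutive entries $a_i$ and $a_{i+1}$. As long as no collision has occurred and $a_i>0$, a random move affecting this pair is equally likely to affect either entry. Their difference thus performs a stopped simple random walk of at most $2k$ steps, starting at $k/h^3$ or more. By Theorem A.2 and a union bound, A1 holds with
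$$\varepsilon=he^{-k/(4h^6)}.$$

**Refuting a random strategy.** At a collision, let $v_1$ and $v_2$ be the results of lowering one and two of the equal entries. Since $v_2\in F(v_1)$, these positions cannot both be losing. A uniform move at a collision is therefore a blunder with probability at least $1/h$.

Let a uniform strategy $x$ face the opponent who always lowers all the largest entries. After the first move of $x$, group the moves into rounds, each consisting of an opposing move and a reply. Put $L=\lfloor k/5\rfloor$ and let $D$ denote the current value of $a_h-a_{h-1}$. The first round starts with $D\le k/8+1$. A move lowers each $a_i$ by at most one, so throughout the first $2L$ rounds,
$$a_{h-1}\ge7k/8-1-4L>0.$$

Suppose one of these rounds starts with $D\ge2$. The opponent lowers $D$ by one. Exactly one reply lowers $D$ again, namely moving the largest entry. Exactly one reply raises it, namely moving all entries equal to the second largest. The change over the round is thus $-1+\xi$, where $|\xi|\le1$ and $\xi$ has conditional mean zero. Set $\xi=0$ in all other rounds.

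If rounds $1,\dots,L+1$ all start with $D\ge2$, then the first $L$ values of $\xi$ sum to at least $L+1-k/8\ge3k/40$. By Theorem A.2, this has probability at most $e^{-k/72}$.

Suppose instead that a round starts with $D\le1$. The opponent's move then leaves the two largest entries equal. So $x$ faces a collision, and the next round again starts with $D\le1$.

Outside an event of probability $e^{-k/72}$, the strategy therefore faces a collision in each of rounds $L+1,\dots,2L$. As $L\ge k/6$, Lemma 2.1 shows that A2 holds with
$$\rho=e^{-k/72}+(1-1/h)^L\le2e^{-k/(36h)}.$$
Finally, $4h^6\ge36h$ and $h+4\le3h$, so B1 gives the result. ∎

For $h=2$ and $8\mid k$, the arrangement $(7k/8,k)$ is spread. It gives a game with $O(k^2)$ positions that requires $e^{\Omega(k)}$ evaluations, against the upper bound $e^{O(k\log k)}$.

If $h\to\infty$ with $h\le k^{1/8}$, then almost every start is spread, and $T\ge e^{k/(8h^6)}$ with probability $1-o(1)$. Since $\log n=O(h\log k)$, this is superpolynomial in $n$.

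### 6.3 Sums of games

A move in the sum $G+H$ is a move in exactly one of the two components. Sprague–Grundy values add under $\oplus$, so knowing the values of the components solves the sum. Self-play has no comparable property.

Let $G_k$ be the path $20k+3\to20k+2\to\dots\to0$ with one further edge $2\to0$. Let $H_k$ be the path $10k\to\dots\to0$. The first game contains a single decision and has switchability $1$. The second contains no decisions and has switchability $0$.

**Proposition 6.4.** *The game $G_k+H_k$ has $O(k^2)$ positions and satisfies $\mathbb P[T\le t]\le5te^{-k/7}$.*

*Proof.* Write positions as $(i,j)$ and take $U=\{(2,0)\}$. All paths from the root to $(3,0)$ have the same length. Let $f_0(x,y)$ be the outcome when play follows such a path and then continues according to $x$ and $y$. It depends only on their entries at $(2,0)$.

While $i\ge3$ and $j\ge1$, scrambled play chooses a component by a fair coin. It passes through $(3,0)$ provided at least $10k$ of the first $30k$ coins choose $H_k$. By Hoeffding's inequality, A1 holds with $\varepsilon=e^{-5k/3}$.

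For A2, let the opponent move in $G_k$ while $i>3$, and in $H_k$ once $i=3$. With probability at least $1-e^{-k/7}$, at most $8k$ of the scrambled strategy's first $14k$ coins choose $H_k$. In that case $14k$ turns each suffice for $20k$ moves in $G_k$, so play reaches some $(3,j)$ with $j\ge2k$.

Every position $(2,j')$ is winning, since its Sprague–Grundy value is $2\oplus(j'\bmod2)\ne0$. To avoid a blunder, the strategy must now choose $H_k$ on $k$ further coins. Hence A2 holds with $\rho=e^{-k/7}+2^{-k}$, and B1 completes the proof. ∎

### 6.4 Turning Turtles

Coins numbered $1,\dots,m$ initially show heads. A move turns some coin $b$ from heads to tails, and may also turn over one coin $c<b$. We identify a position with its set $S$ of heads. It is losing exactly when $\bigoplus_{b\in S}b=0$ [5]. Here $n$ is $2^m$, plus one if a root is prepended.

The second part of the next result concerns the most likely strategy under $p_t$, which need not occur in the population.

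**Proposition 6.5.** *On Turning Turtles, $T>2^{m/16-2}$ with probability $1-o(1)$. With suitable parameters and with probability $1-o(1)$, every most likely strategy of UMDA is optimal after $n^{O(\log\log n)}$ evaluations.*

*Proof.* Assume $m$ is large. Let $M$ be the largest power of two with $2M-1\le m$, so that $M>m/4$. Put $I=\{M,\dots,2M-1\}$ and $j=M/4-1$.

Suppose the opponent, at a losing position, turns over a single coin $a\in I$. A reply that is not a blunder must turn two coins $c<b$ with $b\oplus c=a$. The highest bit in which $b$ and $c$ differ is then the bit of value $M$. This bit is zero in $c$, so $c\notin I$. Such a round therefore turns at most two coins of $I$ to tails and none back to heads.

Let $x$ be a uniform strategy. Reveal its first move, and let $I'$ be the coins of $I$ that still show heads. Then $|I'|\ge M-2\ge4j$. For each $j$-element set $Y\subseteq I'$ in turn, start from this position and let the opponent turn over remaining heads of $Y$, one per round, until none is left. Reveal entries of $x$ as they are needed, and stop the whole procedure at the first blunder.

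If no blunder occurs, each $Y$ leads to a position whose tails in $I'$ include $Y$ and number at most $2j$. The number of distinct such positions is at least
$$\binom{|I'|}{j}\Big/\binom{2j}{j}\ge2^j.$$
Each of them is a reply of $x$, so at least $2^j$ distinct entries are revealed after the first move.

Each of these entries belongs to a position $S$ with $|S|\ge|I'|-2j\ge3$. This position has $\sum_{b\in S}b\ge2|S|$ moves, and at most one move for each $b\in S$ avoids a blunder. Every newly revealed entry is thus a blunder with conditional probability at least $1/2$. By Lemma 2.1,
$$\mathbb P[x\in\mathrm{Opt}(G)]\le2^{-2^j}.$$
Applying B2 with $t=2^{j-1}>2^{m/16-2}$ proves the lower bound.

For the upper bound, use Theorem 5.2 with $U=V$, $\ell=m^2$ and $s=m+1$. These values are valid because each move lowers the sum of the heads, and each set of heads is reachable by turning at most $m$ coins singly. Also $\Delta\le m^2$.

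Take $\gamma=1/(140m^4)$ and $\mu=\gamma^{-2s-5}$. By Lemma 3.3, the first $\ell\tau$ generations are accurate everywhere, except with probability at most $\ell\tau n\Delta e^{-2/\gamma}=o(1)$. At each winning position, blunders then have total probability at most $1/(4m^2)$, while some other move has probability at least $3/(4m^2)$. Every most likely strategy is therefore optimal. The cost is $\mu\ell\tau=m^{O(m)}=n^{O(\log\log n)}$. ∎

### 6.5 Chomp

Square Chomp starts with the cells $\{1,\dots,m\}^2$. A move selects a remaining cell $(i,j)\ne(1,1)$ and deletes all cells $(i',j')$ with $i'\ge i$ and $j'\ge j$. We have $n=\binom{2m}{m}-1$ and $\Delta=m^2-1$, so $m=\Theta(\log n)$.

The *hook* $H(a,b)$ consists of $(1,1)$ together with $a$ further cells in the first row and $b$ in the first column. It is losing exactly when $a=b$. The classical optimal strategy opens by moving to $z=H(m-1,m-1)$ and then keeps the arms equal.

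Theorem 5.2 will show that UMDA learns the hooks. It remains to show that the population abandons every other opening, including rectangles that it may never learn to play correctly.

**Proposition 6.6.** *Let $m$ be sufficiently large, $0<\gamma\le m^{-12}$, $\mu\ge\gamma^{-11}$ and $t^*=\lceil\gamma^{-5}\rceil$. With probability at least $1-e^{-1/\gamma}$, at least a fraction $1-2/m$ of the population $P_{t^*}$ of UMDA on square Chomp is optimal. Conversely, every unbiased algorithm has $T>m^2/2$ with probability $1-o(1)$.*

With $\mu=\gamma^{-11}$, the choice $\gamma=m^{-12}$ gives $T^{\mathrm{pop}}=(\log n)^{O(1)}$. The margin $\gamma=1/(20\Delta n)$ of [2] gives $T^{\mathrm{pop}}=n^{O(1)}$. We have not optimised the exponents.

*Proof.* The hooks form a closed set of $m^2$ positions, each within three moves of $v_0$. Paths within this set have at most $2m$ edges. By Lemma 3.3 with $s=3$, all generations before $t^*$ are accurate at the hooks, at $v_0$ and throughout $F(v_0)$, except with probability at most
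$$2m^4t^*e^{-2/\gamma}\le e^{-1/\gamma}.$$
Assume from now on that they are.

Let $t_0=2m\lceil\gamma^{-4}\log(1/\gamma)\rceil$. For $t_0\le t\le t^*$, Theorem 5.2 gives $e_t(u)\le5\eta$ at every unbalanced hook $u$, and $w_t(z)\le10m\eta$. Define
$$g_t=p_t(v_0,z),\qquad\lambda_t=1-w_t(v_0)=\sum_{u\in F(v_0)}p_t(v_0,u)w_t(u),$$
$$\zeta=11m\eta,\qquad B=\lceil16m^5\log(1/\gamma)\rceil.$$
Since $\gamma\le m^{-12}$, we have $B\zeta=O(m^8\gamma\log(1/\gamma))=o(m^{-3})$. For $t_0\le t<t^*$, inequality (4) at the root and Lemma A.3 give
$$\log g_{t+1}\ge\log g_t+\lambda_t/2-2\zeta.\tag{7}$$
We prove the following two claims at the end.

**Claim 6.7.** *If $t_0\le t\le t^*$ and $u\in F(v_0)\setminus\{z\}$, then $\sum_{v\in F(u)}(1-w_t(v))\ge1/2$.*

**Claim 6.8.** *If $t_0\le t\le t^*-B$ and $g_t\le1-1/m$, then $\sum_{i=t}^{t+B-1}\lambda_i\ge1/(8m^3)$.*

Divide the generations from $t_0$ onwards into blocks of length $B$. By (7) and Claim 6.8, a complete block starting with $g_t\le1-1/m$ raises $\log g_t$ by at least $1/(32m^3)$. Since $g_{t_0}\ge\gamma$, some block starts with $g_t>1-1/m$ by generation
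$$t_0+O(m^8\log^2(1/\gamma))<t^*.$$
Over any block or part of a block, $\log g_t$ falls by at most $2B\zeta$. By induction, every later block starts with $g_t\ge(1-1/m)e^{-2B\zeta}$. Hence $g_{t^*}\ge(1-1/m)e^{-4B\zeta}$.

By (1), any move with probability greater than $\gamma$ under $p_{t^*}$ has at least that frequency in $P_{t^*}$. The fraction of $P_{t^*}$ that fails to open with $z$, or fails to balance some hook, is therefore at most
$$1/m+4B\zeta+5m^2\eta\le2/m.$$
All other members of $P_{t^*}$ are optimal.

*Proof of Claim 6.7.* If the opening move avoids the first row and column, then $z\in F(u)$, and $1-w_t(z)\ge1/2$ suffices.

Otherwise $u$ is a rectangle with at least two cells. Let $u'$ be obtained by deleting its far corner. Every move from $u'$ has the same result when made from $u$, so $F(u')\cup\{u'\}\subseteq F(u)$. By (2),
$$\sum_{v\in F(u)}(1-w_t(v))\ge1-w_t(u')+\sum_{v\in F(u')}(1-w_t(v))\ge1.\qquad\square$$

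*Proof of Claim 6.8.* Some opening $u\ne z$ has $p_t(v_0,u)\ge m^{-3}$. Suppose that the claim fails, and let $i$ range over $t,\dots,t+B-1$. By (4) and the bound $p_i(v_0,u)w_i(u)\le\lambda_i$,
$$p_{i+1}(v_0,u)\ge p_i(v_0,u)-\lambda_i-\eta.$$
So $r_i(u)\ge p_i(v_0,u)\ge1/(2m^3)$ for every such $i$. It follows that
$$\sum_iw_i(u)\le2m^3\sum_i\lambda_i\le1/4.$$

By Claim 6.7 and averaging, a single option $v\in F(u)$ has $\sum_i(1-w_i(v))\ge B/(2m^2)$. Apply (4) to the edge $(u,v)$, and use Lemma A.3 with $\alpha=r_i(u)(1-w_i(v))$ and $\beta=r_i(u)(w_i(u)+\eta)\le1/2$. Summing over $i$ gives
$$\log\frac1\gamma\ge\log\frac{p_{t+B}(u,v)}{p_t(u,v)}\ge\frac{B}{8m^5}-2\Big(\frac14+B\eta\Big)\ge2\log\frac1\gamma-1.$$
This contradicts $\log(1/\gamma)>1$. $\square$

It remains to prove the lower bound. Every opening other than $z$ is a blunder. Indeed, the resulting position either has $z$ as an option, or is a rectangle, in which case $u'$ or an option of $u'$ is losing. So an optimal strategy opens with $z$.

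The opponent can then force every unbalanced hook, by first shortening one arm to the larger desired length if necessary. An optimal strategy must therefore choose the unique balancing move at all $m(m-1)$ unbalanced hooks. All but two of them have at least two moves. Thus B2 applies with $\rho=2^{2-m(m-1)}$, and $\mathbb P[T\le m^2/2]=o(1)$. ∎

## 7 Concluding remarks

The feedback mechanism proposed in [2, Section 7] has opponents steer play towards positions that are being misplayed. In the games of Sections 6.1–6.3 this mechanism does not get started, because the mistakes that need correcting almost never affect an observed outcome. Larger populations, archives and other unbiased changes cannot help. A faster method must use further information, such as the positions visited during play or a representation that links similar moves at different positions.

Three questions remain. The first is whether UMDA can solve Turning Turtles in polynomial time. The second is whether the exponent for Silver Dollar must grow with $k$ when $k$ is fixed and the strip is long. The third is the best coefficient of $s$ in the exponent for the games of Corollary 6.2, which our result and Theorem 3.2 place between $1/2$ and $6$.

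## A Preliminary results

We use two standard concentration bounds and one elementary inequality.

**Theorem A.1** (Hoeffding [10]). *Let $X$ be a sum of $L$ independent random variables with values in $[0,d]$, and let $c\ge0$. Each of $\mathbb P[X\ge\mathbb EX+c]$ and $\mathbb P[X\le\mathbb EX-c]$ is at most $\exp(-2c^2/(Ld^2))$.*

**Theorem A.2** (maximal Azuma–Hoeffding inequality; see [10, 14]). *Let $X_0,\dots,X_L$ be a martingale with $|X_i-X_{i-1}|\le1$ for all $i$, and let $c\ge0$. Then*
$$\mathbb P\Big[\max_{i\le L}(X_i-X_0)\ge c\Big]\le e^{-c^2/(2L)}.$$

**Lemma A.3.** *If $0\le\alpha\le1$ and $0\le\beta\le1/2$, then $\log(1+\alpha-\beta)\ge\alpha/2-2\beta$.*

*Proof.* We have $1+\alpha-\beta\ge(1+\alpha)(1-\beta)$. On the given ranges, $\log(1+\alpha)\ge\alpha/2$ and $\log(1-\beta)\ge-2\beta$. ∎
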